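# Minimax Budget Exponents for Risk Metamodels Built on Two-Level Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metamodels of value-at-risk (VaR) and conditional value-at-risk (CVaR) can be fitted to the biased output of a two-level simulation. Existing allocation rules tune a given predictor on a given design. In this paper, we determine up to logarithmic factors the smallest worst-case budget with which any procedure can recover such a surface on $[0,1]^d$ with uniform error $\varepsilon$. We assume that the scenario losses are uniformly $s$-Hölder in the design variable, and that near the VaR the loss distribution function is $\beta$-Hölder with slope bounded below, where $s,\beta\ge1$. The inner noise is sub-Gaussian with unknown law, and only simulation outputs are observed. The optimal budget is $\varepsilon^{-2-(d-1)/s-1/\min(s,\beta)}$ for VaR and $\varepsilon^{-2-d/s}$ for CVaR. We also find the exact exponents when the design is fixed in advance, when scenarios are not shared between design points, and when both restrictions apply. In particular, sharing scenarios saves a power of $1/\varepsilon$ for VaR whenever $\beta<s$ and $d\ge2$.

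**Keywords:** Simulation metamodeling; Nested simulation; Optimal budget allocation; Common random numbers; Minimax lower bounds

## 1 Introduction

A risk manager usually needs a risk measure at many portfolio weights or market conditions. Each evaluation may require a two-level simulation, in which an outer level generates scenarios and an inner level values the portfolio in each of them. A metamodel replaces these repeated evaluations by one designed experiment. Its design is difficult because inner noise biases the risk estimates, and averaging over design points does not remove this bias.

Chen and Kim [2014] study the problem for the stochastic kriging predictor of Ankenman et al. [2010]. They fix the design points and a budget $N$ at each. For two stylized models they show that the inner sample size should be of order $N^{1/3}$, in agreement with the pointwise rule of Gordy and Juneja [2010]. They simulate independently across design points, because common random numbers can harm kriging predictions [Chen et al., 2012]. The choice of design points and a general theory are left open.

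Faster methods are known at a single point. Broadie et al. [2011] allocate inner samples sequentially. Giles and Haji-Ali [2019] estimate a loss probability at cost $O(\varepsilon^{-5/2})$ by multilevel Monte Carlo, and at cost $O(\varepsilon^{-2}\log^2\varepsilon)$ with sequential allocation. Wang et al. [2022] give lower bounds for one quantile under Gaussian noise, assuming regularity only on a neighborhood that shrinks with $\varepsilon$. For whole surfaces, Heinrich [2001], Cai and Yuan [2011] and Rosenbaum and Staum [2017] treat mean responses. Liu and Staum [2010] and Wang et al. [2024] exploit smoothness in the scenario, which we do not assume. To our knowledge, the optimal budget for a nonparametric risk surface has not been determined.

Our objective is to optimize the design points, the scenarios, the inner samples and the predictor together. Theorem 1 gives the optimal budget exponent for VaR and CVaR in four classes of designs. Under Assumptions 1–3 below, for worst-case uniform error and up to logarithms, it has three consequences.

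- A CVaR surface costs no more than a mean surface of smoothness $s$.
- A VaR surface pays for roughness of the loss distribution in only one of its $d$ dimensions, provided scenarios are shared and sampled sequentially.
- With independent scenarios, a VaR surface pays for that roughness in all $d$ dimensions, whatever the allocation rule or predictor.

Section 2 sets up the problem. Section 3 states the theorem and constructs the optimal procedures, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 A Review on Two-Level Simulation and Risk Metamodels

Let $x\in[0,1]^d$ be the design variable, $Z$ a random scenario, and $L(x,Z)$ the loss. Write $F_x$ for the distribution function of $L(x,Z)$. For a fixed $p\in(0,1)$, the VaR and CVaR surfaces are

$$v(x)=\inf\{u:F_x(u)\ge p\},\qquad c(x)=\min_u\Big\{u+\frac{\mathbb E(L(x,Z)-u)^+}{1-p}\Big\}.\tag{1}$$

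The minimum is attained at $u=v(x)$ [Rockafellar and Uryasev, 2002]. We write $Y$ for whichever surface is the target.

The simulator holds i.i.d. scenarios $Z_1,Z_2,\dots$, which the analyst knows only by their indices. A query $(i,x)$ costs one unit and returns an inner sample $W$. Given the scenarios and the past, the law of $W$ depends only on $(x,Z_i)$ and has mean $L(x,Z_i)$. A procedure with budget $T$ makes at most $T$ queries and returns a surface $\hat Y$. It may be randomized.

We distinguish procedures in two ways.

- A procedure is *static* if its queries are chosen before any output is seen. A *sequential* procedure has no such restriction.
- A procedure uses *independent scenarios* if each index $i$ is queried at only one $x$. With *common scenarios* there is no such restriction.

The procedure of Chen and Kim [2014] computes a sample quantile from $n_{\rm out}$ scenarios with $n_{\rm in}$ inner samples each. It repeats this for $n$ replications at every design point and applies stochastic kriging. It is therefore static with independent scenarios.

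For $t\ge1$, the norm $\|\cdot\|_{C^t}$ bounds all derivatives of order less than $\lceil t\rceil$, and the Hölder seminorm of exponent $t+1-\lceil t\rceil$ of the highest ones. Thus $C^1$ means Lipschitz. Fix $s,\beta,M\ge1$, known to the analyst, and put $\rho=1/M$.

**Assumption 1** *For every scenario $z$, $\|L(\cdot,z)\|_{C^s}\le M$.*

**Assumption 2** *For all $x,z$ and real $t$, $\mathbb E[e^{t(W-L(x,z))}\mid x,z]\le e^{M^2t^2/2}$.*

**Assumption 3** *For every $x$, on the interval $[v(x)-\rho,v(x)+\rho]$ we have $\|F_x\|_{C^\beta}\le M$ and $F_x(u')-F_x(u)\ge(u'-u)/M$ for $u<u'$.*

The case $\beta=1$ is a bounded density, and $\beta=2$ is a Lipschitz density. The noise law may vary arbitrarily with $x$ and $z$, and no bias expansion is assumed. Nor do we assume smoothness of $Y$ beyond what the assumptions imply. Since the loss paths are uniformly Lipschitz, so is $v$.

For a class of procedures, let $T(\varepsilon)$ be the smallest budget with which some procedure in the class achieves

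$$\mathbb P\Big(\sup_x|\hat Y(x)-Y(x)|\le\varepsilon\Big)\ge\frac34\tag{2}$$

for every simulator satisfying Assumptions 1–3. Positive constants $c,C$ depend only on $d,s,\beta,p,M$ and may change between occurrences. We write $A\lessapprox B$ for $A\le CB\log^C(1/\varepsilon)$.

## 3 Optimal Budgets for Risk Metamodels

### 3.1 The main result

**Theorem 1** *Let $d\ge1$, $s,\beta\ge1$ and $r=\min(s,\beta)$. Let $M$ be sufficiently large in terms of $d,s,\beta,p$. Under Assumptions 1–3, for all small $\varepsilon$,*

$$c\,\varepsilon^{-\gamma}\le T(\varepsilon)\lessapprox\varepsilon^{-\gamma},$$

*where $\gamma$ is as follows.*

| Scenarios | Design | VaR | CVaR |
|---|---|---|---|
| common | sequential | $2+\frac1r+\frac{d-1}{s}$ | $2+\frac ds$ |
| common | static | $2+\frac1\beta+\frac ds$ | $2+\frac ds$ |
| independent | sequential | $2+\frac dr$ | $2+\max\{\frac ds,\frac{d-2}{\beta+1}\}$ |
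| independent | static | $2+\frac1\beta+\frac dr$ | $2+\max\{\frac ds,\frac{d-1}{\beta+1}\}$ |

*The first two rows also hold when the uniform norm in (2) is replaced by the $L^2$ norm.*

The first VaR exponent has a geometric explanation. On a cell of side $h=\varepsilon^{1/s}$, each loss path is a polynomial up to an error of order $\varepsilon$. The loss distribution must be resolved at scale $\delta=\varepsilon^{1/\beta}$. A path moves by $O(h)$ across the cell, so the scenarios that can cross the VaR there occupy about $\max(1,h/\delta)$ slices of width $\delta$. Each slice costs $\varepsilon^{-2}$, and there are $h^{-d}$ cells.

A static design cannot select those scenarios, and so pays for all $1/\delta$ slices. Independent scenarios reveal only the marginal laws $F_x$. These can vary on scale $\delta$ in every direction, even when all paths are affine.

**Remark 1** Take VaR with $\beta=2$ and $s\ge2$. Every static procedure with independent scenarios needs a worst-case budget of order at least $\varepsilon^{-(5+d)/2}$. This covers stochastic kriging on such a design with any kernel and any allocation. The unrestricted optimum is $\varepsilon^{-5/2-(d-1)/s}$ up to logarithms. If $s>2(d-1)$, this is less than the $\varepsilon^{-3}$ that the $N^{1/3}$ rule spends to reach error $\varepsilon$ at a single point.

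### 3.2 Removing bias with replications

Set $a=0$ for VaR and $a=1$ for CVaR. Define

$$\phi_0(t)=1\{t>0\},\qquad\phi_1(t)=t^+,\qquad S(x,u)=\mathbb E\,\phi_a(L(x,Z)-u).$$

It suffices to estimate $S$ for $u$ near $v(x)$. Throughout this section $\varepsilon$ is small, and

$$n=\lceil\log^2(1/\varepsilon)\rceil,\quad\tau=\frac\varepsilon n,\quad h=\frac1{\lceil\tau^{-1/s}\rceil},\quad b=\lceil\beta\rceil+1,\quad\delta_\ell=\frac{2^{-\ell}\rho}{8},\quad\eta_\ell=\frac{\delta_\ell}{8bn}.$$

The levels are $\ell=0,\dots,\ell_*$, where $\ell_*$ is the first level with $\delta_\ell^{\beta+a}\le\tau$. There are $O(\sqrt n)$ levels, and each satisfies

$$\delta_\ell\ge\delta_\ell^{1+a}\ge c\tau.\tag{3}$$

We call an event *negligible* if its probability is $O(\varepsilon^K)$ for every $K$, uniformly over the simulators.

We first smooth $\phi_a$ and form a telescoping sum, in the spirit of Giles et al. [2015]. Let $\xi$ be the average of $2n$ independent uniform variables on $[-1,1]$, and put

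$$g_\delta(t)=\sum_{k=1}^b(-1)^{k-1}\binom bk\,\mathbb E\,\phi_a(t-k\delta\xi/b).$$

Let $f_0=g_{\delta_0}$, let $f_\ell=g_{\delta_\ell}-g_{\delta_{\ell-1}}$ for $\ell\ge1$, and let $\Delta_\ell(x,u)=\mathbb E f_\ell(L(x,Z)-u)$.

**Lemma 1** *Let $|u-v(x)|\le\rho/2$.*

*(i) For $0\le j\le n$ and $|t|\le4M$, we have $|f_\ell^{(j)}(t)|\le C\delta_\ell^a(4\eta_\ell)^{-j}$. For $\ell\ge1$, $f_\ell$ vanishes outside $[-2\delta_\ell,2\delta_\ell]$.*

*(ii) $\big|\sum_{\ell\le\ell_*}\Delta_\ell(x,u)-S(x,u)\big|\le C\tau$.*

*(iii) If a random variable $L'$ satisfies $|L'-L(x,Z)|\le C\tau$, then $\mathbb Ef_\ell(L'-u)=\Delta_\ell(x,u)+O(\tau)$.*

Substituting a noisy loss into $f_\ell$ creates bias. We remove it by multiplying independent replications. Taylor estimators of this kind are known in functional estimation; see Koltchinskii and Li [2023]. Given replications $\hat L_0,\dots,\hat L_{n-1}$, define

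$$\Phi=\sum_{j=0}^{n-1}\frac{f_\ell^{(j)}(\hat L_0-u)}{j!}\prod_{k=1}^j(\hat L_k-\hat L_0).\tag{4}$$

**Lemma 2** *Suppose the $\hat L_k$ are independent with mean $y$, that $|\hat L_k-y|\le\eta_\ell$, and that $|y-u|\le3M$. Then*

$$|\mathbb E\Phi-f_\ell(y-u)|\le C4^{-n},\qquad|\Phi|\le C\delta_\ell^a.$$

*Moreover, $\Phi=0$ if $\ell\ge1$ and $|y-u|>3\delta_\ell$.*

### 3.3 The allocation rule on one block

A *block* $Q$ is a cube of side at most $h$, or a single point. Let $q=\lceil s\rceil$. On a cube, $I_Q$ denotes polynomial interpolation at the $q^d$ tensor Chebyshev nodes. It is also the kriging predictor with a saturated polynomial trend. Its operator norm is bounded, and Taylor's theorem gives $|I_QL-L|\le Ch^s\le C\tau$ on $Q$. On a single point, $I_Q$ is the identity.

At level $\ell$ we use

$$n_{\rm out}=\lceil n\,\delta_\ell^{1+2a}\tau^{-2}\rceil,\qquad n_{\rm in}=\lceil Cn\,\eta_\ell^{-2}\rceil,\tag{5}$$

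with $C$ large, as follows.

1. Draw $n_{\rm out}$ new scenarios and share them among the nodes of $Q$.
2. For each scenario and node, make $n$ replications, each averaging $n_{\rm in}$ inner samples.
3. Interpolate each replication across the nodes. This gives functions $\hat L_{i0}(x),\dots,\hat L_{i,n-1}(x)$ for scenario $i$.
4. Form $\Phi_i(x,u)$ by (4), and let $\hat\Delta_\ell(x,u)$ be its average over the scenarios.

**Proposition 1** *Outside a negligible event, $|\hat\Delta_\ell(x,u)-\Delta_\ell(x,u)|\le C\tau$ for all $x\in Q$ and $|u-v(x)|\le\rho/2$. The cost is $\lessapprox\varepsilon^{-2}\delta_\ell^{2a-1}$.*

For small $\delta_\ell$, most scenarios contribute zero. A sequential procedure can screen them out, as Broadie et al. [2011] and Giles and Haji-Ali [2019] do at a single point.

**Lemma 3** *Let $x_Q\in Q$. Suppose we are given numbers $\hat v_Q$ and $R$ with $|\hat v_Q-v(x_Q)|\le R$ and $R\ge C_1(\delta_\ell+\operatorname{diam}Q)$, where $C_1$ is a large constant. Outside a negligible event, a sequential procedure computes $\hat\Delta_\ell(x,u)$ for all $x\in Q$ and $|u-\hat v_Q|\le R/2$ at cost $\lessapprox\varepsilon^{-2}\delta_\ell^{2a-1}R$.*

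### 3.4 Assembling the metamodel

With common scenarios, we partition $[0,1]^d$ into cells of side $h_\ell=h$ and use the cells as blocks.

With independent scenarios, blocks must be single points. We therefore need the following regularity property of $\Delta_\ell$.

**Lemma 4** *Let $Q$ be a cube of side at most $\min(h,c_1\eta_\ell)$, where $c_1$ is a small constant. Suppose $|u-v(x)|\le\rho/2$ on $Q$. Then on $Q$, $\Delta_\ell(\cdot,u)$ is within $C\tau$ of a polynomial of degree less than $nq$ in each coordinate.*

In this case we partition $[0,1]^d$ at level $\ell$ into cells of side $h_\ell=1/\lceil1/\min(h,c_1\eta_\ell)\rceil$. The $(nq)^d$ tensor Chebyshev nodes of each cell serve as one-point blocks. For each $u$, we interpolate their estimates to obtain $\hat\Delta_\ell(\cdot,u)$ on the cell.

In both cases let $\hat S=\sum_\ell\hat\Delta_\ell$. Given a pilot surface $\hat v$ and a tolerance $w$, put $H(x)=[\hat v(x)-2w,\hat v(x)+2w]$. The metamodel is

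$$\hat Y(x)=\begin{cases}\inf\{u\in H(x):\hat S(x,u)\le1-p\}&\text{for VaR},\\[2pt]\inf_{u\in H(x)}\{u+\hat S(x,u)/(1-p)\}&\text{for CVaR}.\end{cases}\tag{6}$$

We return $\hat v(x)$ if the first set is empty.

**Proposition 2** *Suppose $\sup|\hat v-v|\le w$, where $\varepsilon\le w\le\rho/12$. Outside a negligible event, $\sup|\hat Y-Y|\le\varepsilon$ and the cost is $\lessapprox\varepsilon^{-2}\max_\ell B_\ell$, with $B_\ell$ as follows. The screening column requires $w\lessapprox\delta_{\ell_*}$.*

| Scenarios | Without screening | With screening |
|---|---|---|
| common | $h^{-d}\delta_\ell^{2a-1}$ | $h^{-d}\delta_\ell^{2a-1}(\delta_\ell+h)$ |
| independent | $(h^{-d}+\delta_\ell^{-d})\,\delta_\ell^{2a-1}$ | $(h^{-d}+\delta_\ell^{-d})\,\delta_\ell^{2a}$ |

Up to logarithms, $h=\varepsilon^{1/s}$ and $\delta_\ell$ ranges from a constant down to $\varepsilon^{1/(\beta+a)}$. Maximizing over this range gives the eight exponents of Theorem 1. Appendix A.2 shows that the pilots fit within the same budgets.

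## 4 Lower Bounds for All Procedures

In this section $M$ is large, $\varepsilon$ is small, and the inner noise is standard normal.

**Proposition 3** *Suppose a procedure has $L^2$ error at most $\varepsilon$ with probability at least $3/4$ for every simulator satisfying Assumptions 1–3. Then its budget satisfies:*

*(i) $T\ge c\,\varepsilon^{-2-d/s}$, for VaR or CVaR;*

*(ii) $T\ge c\,\varepsilon^{-2-1/\beta-d/s}$, for VaR if the procedure is static;*

*(iii) $T\ge c\,\varepsilon^{-2-1/\beta-(d-1)/s}$, for VaR.*

The next bound separates independent from common scenarios. It perturbs a distribution of affine paths so that the marginal laws change appreciably only near one unknown design point.

**Proposition 4** *Suppose a procedure with independent scenarios satisfies (2) for every simulator satisfying Assumptions 1–3. Then*

$$T\ge c\,\varepsilon^{-2-(d-2a)/(\beta+a)}.$$

*If it is also static, then $T\ge c\,\varepsilon^{-2-(d+1-2a)/(\beta+a)}$.*

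Uniform error dominates $L^2$ error. In each entry of Theorem 1, the largest applicable bound from Propositions 3 and 4 has the stated exponent.

## 5 Conclusions and Future Work

We have determined the minimax budget exponents for uniform approximation of VaR and CVaR surfaces under Assumptions 1–3. The optimal procedures use a range of inner sample sizes, and they use replications to cancel bias. With common scenarios they interpolate the loss paths before the risk measure is applied. Each scenario needs to be shared among only $\lceil s\rceil^d$ nearby design points.

The results concern worst-case simulation budgets. The logarithmic factors are not optimized, and we make no claim about performance at moderate budgets. Additional knowledge, such as extra smoothness of the risk surface or smoothness in an observed scenario, defines a different problem. The $L^2$ exponents with independent scenarios and adaptation to unknown $s$ and $\beta$ remain open.

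## References

Ankenman, B., B. L. Nelson, and J. Staum. 2010. Stochastic kriging for simulation metamodeling. *Operations Research* 58.

Broadie, M., Y. Du, and C. C. Moallemi. 2011. Efficient risk estimation via nested sequential simulation. *Management Science* 57.

Cai, T. T., and M. Yuan. 2011. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics* 39.

Chen, X., B. Ankenman, and B. L. Nelson. 2012. The effects of common random numbers on stochastic kriging metamodels. *ACM TOMACS* 22.

Chen, X., and K.-K. Kim. 2014. Stochastic kriging with biased sample estimates. *ACM TOMACS* 24.

Giles, M. B., and A.-L. Haji-Ali. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification* 7.

Giles, M. B., T. Nagapetyan, and K. Ritter. 2015. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertainty Quantification* 3.

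Heinrich, S. 2001. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*. Springer.

Gordy, M. B., and S. Juneja. 2010. Nested simulation in portfolio risk measurement. *Management Science* 56.

Koltchinskii, V., and M. Li. 2023. Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Liu, M., and J. Staum. 2010. Stochastic kriging for efficient nested simulation of expected shortfall. *Journal of Risk* 12.

Rockafellar, R. T., and S. Uryasev. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.

Rosenbaum, I., and J. Staum. 2017. Multilevel Monte Carlo metamodeling. *Operations Research* 65.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Wang, W., Y. Wang, and X. Zhang. 2024. Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. *Management Science* 70.

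Wang, Y., T. Z. Baharav, Y. Han, J. Jiao, and D. Tse. 2022. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*; arXiv:2211.01743.

## A Appendix: Proofs

### A.1 Proofs for a single block

**Proof of Lemma 1:** (i) The coefficients in $g_\delta$ sum to one, $|\xi|\le1$, and $\mathbb E\xi=0$. Hence $g_\delta=\phi_a$ outside $[-\delta,\delta]$, and $|g_\delta-\phi_a|\le C\delta^a$. This gives the support statement and the bound for $j=0$. For $\ell=0$ we also use $|t|\le4M$ and the fact that $\delta_0$ is a constant.

The variable $k\delta\xi/b$ is a sum of $2n$ independent uniforms, each of half-width at least $\delta/(2bn)$. The derivative of each such uniform density is a signed measure of total variation at most $2bn/\delta$. Placing each derivative on a different factor, and using $\phi_1'=\phi_0$, gives

$$|g_\delta^{(j)}|\le2^b(2bn/\delta)^{j-a},\qquad1\le j\le n.$$

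Since $2bn/\delta_\ell=1/(4\eta_\ell)$ and $4\eta_\ell\le\delta_\ell$, the bound follows.

(ii) The sum telescopes. With $\delta=\delta_{\ell_*}$,

$$S(x,u)-\sum_\ell\Delta_\ell(x,u)=\mathbb E\sum_{k=0}^b(-1)^k\binom bkS(x,u+k\delta\xi/b).$$

By Assumption 3, $S(x,\cdot)$ has bounded $C^{\beta+a}$ norm on the interval involved. The inner sum is a finite difference of order $b\ge\beta+a$, so it is $O(\delta^{\beta+a})=O(\tau)$.

(iii) For $|u'-v(x)|\le5\rho/8$, we have $\mathbb E\phi_a(L'-u')=S(x,u')+O(\tau)$. This follows from the Lipschitz property of $F_x$ when $a=0$, and of $\phi_1$ when $a=1$. The quantity $\mathbb Ef_\ell(L'-u)$ is a signed mixture of such terms with total weight at most $2^{b+1}$. ∎

**Proof of Lemma 2:** Given $\hat L_0$, the $j$th product in (4) has mean $(y-\hat L_0)^j$. Thus $\mathbb E[\Phi\mid\hat L_0]$ is the Taylor polynomial of $f_\ell$ about $\hat L_0-u$, evaluated at $y-u$. By Lemma 1(i), the remainder is at most $C(4\eta_\ell)^{-n}\eta_\ell^n$.

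Since $|\hat L_k-\hat L_0|\le2\eta_\ell$, the $j$th term of (4) is at most $C\delta_\ell^a2^{-j}$ in absolute value. Finally, if $\ell\ge1$ and $|y-u|>3\delta_\ell$, then $|\hat L_0-u|>2\delta_\ell$ and every term vanishes. ∎

**Proof of Proposition 1:** Let $\Lambda$ bound the operator norm of $I_Q$. By Assumption 2 and (5), the error of one replication at one node exceeds $\eta_\ell/(2\Lambda)$ in absolute value with probability at most $2e^{-n}$. For the analysis, replace every such error by zero. There are polynomially many errors in $1/\varepsilon$, so this changes the data only on a negligible event. By Cauchy–Schwarz, each modified error has conditional mean $O(e^{-n/2})$.

Given $Z_i$, the modified $\hat L_{ik}(x)$ are i.i.d. in $k$. Their mean $L'(x,Z_i)$ satisfies

$$|L'-L|\le C\tau,\qquad|\hat L_{ik}-L'|\le\eta_\ell\qquad\text{on }Q.$$

Lemmas 2 and 1(iii) give $\mathbb E\Phi_i(x,u)=\Delta_\ell(x,u)+O(\tau)$.

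For $\ell\ge1$, $\Phi_i(x,u)\ne0$ implies

$$|L(x,Z_i)-u|\le3\delta_\ell+C\tau.\tag{7}$$

This event has probability at most $C\delta_\ell$, by Assumption 3 and (3). Hence $\mathbb E\Phi_i^2\le C\delta_\ell^{1+2a}$. The same bound holds for $\ell=0$, since $\delta_0$ is a constant.

By Bernstein's inequality, with probability at least $1-2e^{-n}$,

$$|\hat\Delta_\ell-\mathbb E\hat\Delta_\ell|\le C\sqrt{\frac{n\delta_\ell^{1+2a}}{n_{\rm out}}}+C\frac{n\delta_\ell^a}{n_{\rm out}}\le C\tau+C\frac{\tau^2}{\delta_\ell^{1+a}}\le C\tau.$$

To make this uniform, note that the partial derivatives of (4) in $u$ and in each $\hat L_k$ are $O(1/\eta_\ell)$ where $\max_k|\hat L_k-\hat L_0|\le2\eta_\ell$. After rescaling a cube $Q$ to the unit cube, the $\hat L_{ik}$ are bounded polynomials of bounded degree. So $\Phi_i$ and its mean are Lipschitz in $(x,u)$ with a constant polynomial in $1/\varepsilon$. A union bound over a net of polynomial size proves the uniform estimate.

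The cost is at most $q^dn\,n_{\rm in}n_{\rm out}\lessapprox\varepsilon^{-2}\delta_\ell^{2a-1}$. Rounding in (5) is harmless by (3). ∎

**Proof of Lemma 3:** For $\ell=0$ no screening is needed, since $R\ge c$. Let $\ell\ge1$. We regard all replications as drawn in advance and paid for only when read. By (7), (3) and the Lipschitz property of the paths, a scenario contributes zero for all the stated $(x,u)$ if $|L(x_Q,Z_i)-\hat v_Q|>R$.

For $t=1,\frac12,\frac14,\dots$ with $t\ge R$, estimate $L(x_Q,Z_i)$ for every remaining scenario using $\lceil Cnt^{-2}\rceil$ new inner samples. Discard the scenario if the estimate is more than $2t$ from $\hat v_Q$. At the end, read the replications of the survivors only.

Outside a negligible event, every estimate in round $t$ has error at most $t$. A discarded scenario then has $|L(x_Q,Z_i)-\hat v_Q|>t\ge R$, so $\hat\Delta_\ell$ is unchanged.

A survivor of round $t$ has $|L(x_Q,Z_i)-v(x_Q)|\le4t$, an event of probability at most $Ct$. By Chernoff's bound, outside a negligible event there are at most $C(n_{\rm out}t+n)$ such scenarios. By (3) and (5), $n_{\rm out}t\ge n_{\rm out}\delta_\ell\ge cn$, so this count is at most $Cn_{\rm out}t$.

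The rounds therefore cost at most $Cn\,n_{\rm out}/R\le Cn\,n_{\rm out}R\,\delta_\ell^{-2}$. At most $Cn_{\rm out}R$ scenarios survive, and each costs $\lessapprox\delta_\ell^{-2}$. ∎

### A.2 Proofs for the whole surface

**Proof of Lemma 4:** Fix $x_Q\in Q$ and let $P=I_QL(\cdot,Z)$. On $Q$ we have $|P-L|\le C\tau$. Since $I_Q$ is bounded and reproduces constants, also $|P-L(x_Q,Z)|\le C\operatorname{diam}Q\le\eta_\ell$ when $c_1$ is small.

Expand $f_\ell(P(x)-u)$ about $L(x_Q,Z)-u$ to degree $n-1$. The result is a polynomial in $x$ of coordinate degree less than $nq$, and the remainder is at most $C4^{-n}$. Take expectations and apply Lemma 1(iii). ∎

**Proof of Proposition 2:** If $u\in H(x)$, then $|u-v(x')|\le3w+Ch\le\rho/2$ for every $x'$ in the cell of $x$. There are polynomially many blocks, so Proposition 1 holds for all of them outside a negligible event.

Interpolation at $m$ Chebyshev nodes has Lebesgue constant $O(\log m)$. Using Lemma 4 in the independent case, each level therefore has error at most $C\tau\log^dn$. By Lemma 1(ii),

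$$\sup_x\sup_{u\in H(x)}|\hat S(x,u)-S(x,u)|\le C\sqrt n\,\tau\log^dn=o(\varepsilon).$$

The interval $H(x)$ contains $[v(x)-\varepsilon,v(x)+\varepsilon]$. The slope bound in Assumption 3 gives the error claim for VaR, and (1) gives it for CVaR.

Level $\ell$ has $h^{-d}$ blocks with common scenarios, and $\lessapprox h^{-d}+\delta_\ell^{-d}$ blocks with independent scenarios. Multiplying by the cost in Proposition 1 gives the first column.

For the second column, apply Lemma 3 with $\hat v_Q=\hat v(x_Q)$ and $R=C(\delta_\ell+h_\ell+w)$. For large $C$, this covers every $u$ used in the cell. We have $R\lessapprox\delta_\ell+h$ with common scenarios, and $R\lessapprox\delta_\ell$ with independent scenarios. ∎

**Proof of the upper bounds in Theorem 1:** It remains to supply the pilots.

For any fixed $w\in(0,\rho]$, a static procedure with independent scenarios and constant budget achieves $\sup|\hat v-v|\le w$ with probability at least $7/8$. To see this, choose a constant inner sample size for which an inner average is within $w/4$ of its mean except with probability $w/(8M)$. The distribution function of this average is then at most $p-w/(8M)$ at $v(x)-w/2$, and at least $p+w/(8M)$ at $v(x)+w/2$. By Hoeffding's inequality, sample quantiles on a fixed fine grid are within $w/2$ of $v$ with the required probability. Since $v$ is Lipschitz, their piecewise constant extension is a suitable pilot.

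For static designs, take $w=\rho/12$ and do not screen. The pilot enters only through (6), so the queries remain static. This also covers sequential CVaR with common scenarios.

For sequential VaR, fix a small constant $\varepsilon_0$. Apply Proposition 2 with screening at the accuracies $2^k\varepsilon\le\varepsilon_0$, in decreasing order, with new scenarios at each stage. Each stage takes $w$ equal to twice its target accuracy and uses the previous output as its pilot. The first stage uses the constant-budget pilot. Given a valid pilot, a stage fails with probability at most its target accuracy. The total failure probability is thus at most $1/8+2\varepsilon_0$. There are $O(\log(1/\varepsilon))$ stages, so the exponent is unchanged.

For sequential CVaR with independent scenarios, use the sequential VaR procedure at accuracy $w=\varepsilon^{1/(\beta+1)}$ as the pilot. Its cost exponent is $(2+d/r)/(\beta+1)$. This is at most $2+d/s$ if $r=s$. If $r=\beta$, it is at most $(2\beta+d)/(\beta+1)=2+(d-2)/(\beta+1)$.

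Finally, every procedure stops if it reaches its stated cost bound. This makes the budget deterministic, and the total failure probability remains below $1/4$. ∎

### A.3 Proofs of the lower bounds

Consider two simulators with the same scenario law, standard normal noise, and losses $L$ and $L'$. Let $P$ and $P'$ be the laws of everything the procedure observes, and let $(i_t,x_t)$ be its queries. Condition on the scenarios and on the procedure's own randomness. The chain rule and data processing give

$$\mathrm{KL}(P\|P')\le\frac12\,\mathbb E_P\sum_{t\le T}(L-L')^2(x_t,Z_{i_t}).\tag{8}$$

Let $U$ be uniform on $[-p,1-p]$, so that its $p$-quantile is zero. Put $\theta=\min(p,1-p)/4$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. The symbols $h$ and $\delta$ are defined afresh below.

**Proof of Proposition 3:** Let $\lambda=K\varepsilon$, $h=\lambda^{1/s}$ and $\delta=(\lambda/c_0)^{1/\beta}$, where $K$ is large and $c_0$ is small. We use families

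$$L_\sigma=L_0+\lambda\sum_{j=1}^J\sigma_jG_j(x,Z),\qquad\sigma\in\{-1,1\}^J,$$

in which $0\le G_j\le1$ and at most one $G_j$ is nonzero at any $(x,Z)$.

A *spatial bump* is a product $\prod_i\psi((x_i-y_i)/h)$. Its centre $y$ lies on a grid of spacing $2h$ inside the unit cube. Its *plateau* is the cube of side $h$ about $y$.

(i) Take $L_0=U$, and let the $G_j$ be the $J\asymp h^{-d}$ spatial bumps. On the plateau $A_j$, both VaR and CVaR shift by $\sigma_j\lambda$.

(ii) Multiply each bump in (i) by $\psi(U/\delta)$.

(iii) Let $B$ be an independent fair sign and take $L_0=U+\theta Bx_1$. Pack intervals $[u_k-\delta,u_k+\delta]$ with disjoint interiors into $[0,\theta]$. Each $G_j$ is the product of $1\{B=-1\}\,\psi((U-u_k)/\delta)$ and a spatial bump in $x_2,\dots,x_d$. Thus $J\asymp\delta^{-1}h^{1-d}$. Let $A_j$ be the set where $|\theta x_1-u_k|\le\delta/4$ and $(x_2,\dots,x_d)$ lies in the plateau.

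In each family the paths have bounded $C^s$ norm. In (ii), and in (iii) on $\{B=-1\}$, the perturbation replaces $U$ by $D_x(U)$ for a map $D_x$ with $\|D_x-\mathrm{id}\|_{C^\beta}\le Cc_0$. For small $c_0$, this map has slope in $[\frac12,\frac32]$, its inverse has bounded $C^\beta$ norm, and $\lambda\le\delta/8$. For $|u|\le2\theta$, the distribution functions in (ii) and (iii) are respectively

$$p+D_x^{-1}(u)\qquad\text{and}\qquad p+\tfrac12(u-\theta x_1)+\tfrac12D_x^{-1}(u+\theta x_1).$$

So Assumptions 1–3 hold for large $M$. On $A_j$, the VaR equals $\sigma_j\lambda$ in (ii) and $\sigma_j\lambda/2$ in (iii). In all three families, the $A_j$ are disjoint and each has volume at least $c/J$.

Let $\sigma^j$ be $\sigma$ with sign $j$ reversed. By (8),

$$\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le2\lambda^2\kappa T$$

with $\kappa=1$. In (ii), static queries are independent of the scenarios and $\mathbb P(|U|\le\delta)=2\delta$, so there we may take $\kappa=2\delta$.

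Suppose $T\le J/(16\lambda^2\kappa)$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\sigma$ and $P_{\sigma^j}$ is at most $1/4$ on average. Assouad's argument [Tsybakov, 2009, Chapter 2] then shows that any estimator of a uniformly random $\sigma$ gets at least $3J/8$ signs wrong on average.

Now estimate $\sigma_j$ by the sign of $\int_{A_j}(\hat Y-Y_0)$, where $Y_0$ is the unperturbed surface. Each wrong sign contributes at least $c\lambda^2/J$ to the squared $L^2$ error. For large $K$, an $L^2$ error of at most $\varepsilon$ therefore allows at most $J/10$ wrong signs. The expected number of wrong signs is at most $J/10+J/4<3J/8$, a contradiction.

Hence $T>J/(16\lambda^2\kappa)$, which gives the three bounds. ∎

**Proof of Proposition 4:** Let $V$ be independent of $U$, with a smooth radial density supported in the Euclidean ball of radius $\theta/\sqrt d$. The null simulator has $Z=(U,V)$ and $L(x,Z)=U+V\cdot x$. Its distribution functions satisfy $F_x^0(u)=p+u$ for $|u|\le3\theta$.

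*The alternatives.* Let $\chi_0(t)=\psi(t)(1+t)^d/d!$ and $\chi=\chi_0^{(d)}$. Define $\lambda$ and $\delta$ by

$$\lambda=c_0\delta^\beta,\qquad\lambda\delta^a=5\varepsilon,$$

with $c_0$ small. Let $y_1,\dots,y_J$ be a grid of spacing $\delta$ in the unit cube, so that $J\asymp\delta^{-d}$.

Alternative $j$ keeps the same affine loss and multiplies the density of $(U,V)$ by

$$1+(\lambda/\delta)\,\chi'\big((U+V\cdot y_j)/\delta\big).$$

This factor is at least $1/2$ and has conditional mean one given $V$. Integrating over $U$ gives

$$F_x^j(u)=F_x^0(u)+\lambda\,\Psi(u/\delta,z_j),\qquad z_j=\frac{x-y_j}{\delta},\qquad\Psi(t,z)=\mathbb E\,\chi(t-V\cdot z).$$

The perturbation is supported in $|u|\le2\theta$, and its $C^\beta$ norm in $u$ is at most $Cc_0$. Hence Assumptions 1–3 hold for large $M$.

*Separation.* On $[-\frac12,\frac12]$ we have $\chi=1$ and $\chi_0^{(d-1)}(t)=1+t$. So under alternative $j$ the VaR at $y_j$ is $-\lambda$. By (1), the CVaR there changes by

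$$\frac{\lambda^2/2+\lambda\delta\,\chi_0^{(d-1)}(-\lambda/\delta)}{1-p}=\frac{\lambda\delta-\lambda^2/2}{1-p}.$$

In either case $Y(y_j)$ changes by at least $\lambda\delta^a/2>2\varepsilon$.

*Localization.* For $z\ne0$, $V\cdot z$ has density $|z|^{-1}\nu(\cdot/|z|)$ for a fixed smooth, compactly supported $\nu$. Integrating by parts $d$ times when $|z|\ge1$, and using boundedness of $\chi$ otherwise, gives

$$|\Psi(t,z)|\le C(1+|z|)^{-d-1}.$$

Also, $\Psi(t,z)=0$ for $|t|>1+|z|$. Since $F_x^0$ has slope one wherever the perturbation is nonzero, the quantile functions satisfy

$$\big|(F_x^j)^{-1}-(F_x^0)^{-1}\big|\le C\lambda(1+|z_j|)^{-d-1}.\tag{9}$$

They differ only on a subset of $(0,1)$ of length at most $2\delta(1+|z_j|)$.

*Information.* Each scenario is queried at a single point, and that point is chosen independently of the scenario. The law of the observations is therefore unchanged if the loss of scenario $i$ at its point $x$ is replaced by $F_x^{-1}(\omega_i)$, with $\omega_i$ i.i.d. uniform on $(0,1)$. This is the only place where independence of scenarios is used.

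In this representation all the simulators have the same scenario law, so (8) applies. The lattice sum $\sum_j(1+|z_j|)^{-2d-1}$ is bounded uniformly in $x$. Thus (9) gives

$$\sum_j\mathrm{KL}(P_0\|P_j)\le C\lambda^2\kappa T$$

with $\kappa=1$. For a static procedure the queries are independent of the $\omega_i$, and the length bound after (9) allows $\kappa=\delta$.

By (2) and the separation, $P_0$ and $P_j$ are at total variation distance at least $1/2$ for every $j$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_j)\ge1/2$. Hence

$$T\ge\frac{cJ}{\lambda^2\kappa}\ge\frac{c\,\delta^{-d-2\beta}}{\kappa}.$$

Since $\delta\asymp\varepsilon^{1/(\beta+a)}$, both bounds follow. ∎
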